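# A Short Proof of the Logarithmic Approximation for Hybrid Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid cut separates a graph by removing some edges and letting the two sides share some vertices. Ameranis, Orecchia, Talwar and Tsourakakis (2022) showed that polylogarithmically many maximum flows suffice to approximate the sparsest such cut within a factor $O(\log n)$. We give a short, self-contained proof of their theorem, including the cut-player guarantee that they import from earlier work. Our cut player runs the power method on the sum of the previous matchings and splits the resulting vector at its median. The analysis uses no matrix exponential, regret bound, product of random walks or dynamic trees. Beyond basic linear algebra, calculus and probability, it needs only the max-flow min-cut theorem and Hoeffding's inequality.

## 1. Introduction

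Communities in a network often share members, so it is natural to let the boundary of a cluster contain vertices as well as edges. The $\lambda$-HCUT problem of Ameranis et al. (2022) charges for both kinds of boundary and divides by the measure of the smaller side. Their main result, Theorem 2 of that paper, is an $O(\log n)$-approximation whose cost is dominated by polylogarithmically many maximum flows.

Their proof has two layers. The first is a cut-improvement routine, which finds an exact critical flow parameter and decomposes the flow using dynamic trees. The second is a strategy for the cut-matching game, based on matrix multiplicative weights and quoted without proof. The logarithmic ratio comes from this second layer. We ask how much of the machinery is needed.

> **Question 1.** *Is there a short elementary proof of the whole theorem, cut player included, for arbitrary edge and vertex weights?*

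**Algorithm design.** We keep the cut-matching framework and change both players.

- **Cut player.** We add up the Laplacians of the matchings, form $P=I-\frac1{4k}\sum_tL_t$, and track $\operatorname{tr}P^k$, where $k$ is also the number of rounds. The gradient of this potential is proportional to $P^{k-1}$, which is exactly the covariance of a power-method iterate. Hence no matrix function has to be approximated. Since $P$ is affine in the matchings, no random walk has to be embedded back into the graph. One second-derivative estimate gives the decrease of the potential.
- **Matching player.** We ask only whether a flow is feasible at a threshold $\alpha$, and we halve $\alpha$ when it is not. Earlier matchings remain valid, so the game never restarts. This removes the critical parameter and the analysis of its tight cuts.

**Scope.** We reprove the $\lambda$-HCUT theorem. The companion statement of Ameranis et al. for a hard overlap constraint (their Theorem 3) is a separate claim and is not treated here.

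## 2. Related work

**Cut-matching games.** The game, the median split and the random-projection argument are due to Khandekar et al. (2009), who obtained ratio $O(\log^2n)$. Lemma 4 below is a weighted form of their argument. Arora & Kale (2007) reached $O(\log n)$ by matrix multiplicative weights. Orecchia et al. (2008) reached it with two cut players for uniform vertex weights. One uses a matrix exponential, which calls for the Golden–Thompson inequality and a numerical approximation argument. The other uses the trace of a power of a product of lazy walks, which calls for a trace rearrangement inequality and an embedding of that product. These two players are the closest predecessors of ours: we take the additive update from the first and the polynomial potential from the second.

**General vertex weights.** Agassy et al. (2023) point out that the weighted cut player needed by Ameranis et al. is not spelled out in that paper or in the thesis it cites. Weighted players have since been derived from separated sets in a spectral embedding (Chen et al., 2023), from a matrix regret bound (Lau et al., 2024), and from product walks (Agassy et al., 2025). Vaughn (2026) needs only $O(\log n)$ rounds. That player applies the power method to a product walk, also with an exponent tied to the number of rounds. It makes two kinds of request and tracks both a trace power and mutual information. These works handle more general settings than ours, such as hypergraphs, directed graphs or incomplete matchings.

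**Other borrowed ideas.** Our flow network is that of Ameranis et al. with different terminal capacities. Sharing the median vertex between the two sides appears in Agassy et al. (2023). The bound on mixed powers inside Lemma 5 is standard in matrix moment estimates (see Tropp, 2016), and trace powers have also replaced matrix exponentials in robust statistics (Diakonikolas et al., 2022). Decomposing a flow by splitting off minimum-degree nodes is due to Babenko & Karzanov (2005, Section 5); see also arXiv:2612.34901, Lemma A.4. All of these ingredients are proved below.

## 3. The Hybrid Clustering Objective

Let $G=(V,E,w,\mu)$ be an undirected graph with $n$ vertices, $m$ edges, edge weights $w$ and vertex weights $\mu$. As in the analysis of Ameranis et al., the weights and the parameter $\lambda$ are non-negative integers, rational data having been scaled first. Put $W=\max\{\max_e w_e,\ \max_v\lambda\mu_v\}$.

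**Definition 1.** An *overlapping partition* is a pair $[S,T]$ of sets with $S\cup T=V$. Its *cost* and *ratio* are
$$
c[S,T]=w\big(E(S\setminus T,\,T\setminus S)\big)+\lambda\,\mu(S\cap T),
\qquad
q[S,T]=\frac{c[S,T]}{\min\{\mu(S),\mu(T)\}}.
$$
The ratio is infinite if the denominator vanishes. The $\lambda$-HCUT problem is to minimize $q$. We write $q^\star$ for the optimum.

Degenerate inputs are removed in linear time. Since $q[V,V]=\lambda$, the case $\lambda=0$ is trivial. Edges of weight zero can be deleted. Putting a vertex of weight zero on both sides never increases $q$, so we delete such vertices and add them to both sides of the output. If the remaining graph is disconnected, a component gives ratio zero.

We may therefore assume that $G$ is connected and that $\lambda$ and all weights are at least $1$. Every partition of finite ratio then has cost at least $1$, so
$$
q^\star\ge 1/\mu(V). \tag{1}
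$$

## 4. An Efficient Approximation Algorithm

Following Ameranis et al., let $T_f(m,n,C)$ be the time for a maximum flow in an edge- and vertex-capacitated network with $m$ arcs, $n$ nodes and integral arc capacities at most $C$.

**Theorem 1** (Ameranis et al., 2022, Theorem 2). *There is a randomized algorithm that, with high probability, finds an $O(\log n)$-approximation to $\lambda$-HCUT in time*
$$
\big[O(m)+T_f(O(m),O(n),O(W))\big]\cdot\operatorname{polylog}(nW).
$$

More precisely, one run of Algorithm 1 achieves ratio at most $1024\ln(4n)\,q^\star$ with probability at least $15/16$. It uses $O(\log^2n+\log W)$ maximum flows and $O(m\log^6n)$ further arithmetic operations. Keeping the best of $O(\log n)$ runs gives the theorem. Appendix C records the capacity and precision details.

### 4.1. A Flow Test for $\lambda$-HCUT

A *bisection* is a pair of non-negative vectors $(a,b)$ with $a+b=\mu$ and $a(V)=b(V)$. A *matching* for $(a,b)$ is a non-negative $V\times V$ matrix $M$ with row sums $a$ and column sums $b$. Write $M(A,B)=\sum_{i\in A,\,j\in B}M_{ij}$.

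**Theorem 2.** *Given a bisection $(a,b)$ and $\alpha>0$, the procedure* `Route` *uses one maximum flow and $O(m\log^2n)$ further operations, and returns either*

1. *an overlapping partition $[S,T]$ with $q[S,T]<\alpha$, or*
2. *a matching $M$ for $(a,b)$, with $O(m)$ nonzero entries, such that $\alpha M(A,B)\le c[A,B]$ for every overlapping partition $[A,B]$.*

The proof is in Appendix A.

### 4.2. The Power Method as a Cut Player

Give $\mathbb R^V$ the inner product $\langle y,z\rangle=\sum_v\mu_vy_vz_v$, and let $\mathcal H=\{y:\langle y,\mathbf 1\rangle=0\}$. The *Laplacian* of a matching $M$ is the self-adjoint operator
$$
(Ly)_i=\frac1{\mu_i}\sum_j(M_{ij}+M_{ji})(y_i-y_j),
\qquad\text{so that}\qquad
\langle y,Ly\rangle=\sum_{i,j}M_{ij}(y_i-y_j)^2 .
$$
From $(y_i-y_j)^2\le2y_i^2+2y_j^2$ and $a+b=\mu$ we get $0\preceq L\preceq2I$. Since $L\mathbf 1=0$, the operator $L$ preserves $\mathcal H$. All traces and eigenvalues below are taken on $\mathcal H$.

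Let $\ell=4\ln(4n)$, and let $k=2p+1$ be the least odd integer with $k\ge16\ell^2$. The game has $k$ rounds. After receiving matchings with Laplacians $L_1,\dots,L_t$, set
$$
P_t=I-\frac{L_1+\dots+L_t}{4k},
\qquad\text{so that}\qquad
\tfrac12I\preceq P_t\preceq I\quad(0\le t\le k). \tag{2}
$$

In round $t$ the cut player draws fresh independent uniform signs $\sigma_v\in\{\pm1\}$. It projects the vector $(\sigma_v/\sqrt{\mu_v})_{v\in V}$ orthogonally onto $\mathcal H$, calls the result $g$, and computes
$$
x=P_{t-1}^{\,p}\,g .
$$
It then plays the *median bisection* of $x$. That is, it sorts the vertices by $x_v$ and gives the first half of the mass $\mu$ to $a$ and the rest to $b$, dividing one vertex if necessary.

**Theorem 3.** *Suppose each bisection is answered by an arbitrary matching, chosen without knowledge of future signs. With probability at least $15/16$,*
$$
\frac1k\sum_{t=1}^k\langle y,L_ty\rangle\ \ge\ \frac{\|y\|^2}{16\ell}
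\qquad\text{for all }y\in\mathcal H. \tag{3}
$$

The proof is in Appendix B.

### 4.3. Reduction to the Cut-Matching Game

**Algorithm 1.** Approximating $\lambda$-HCUT

```
[S,T] ← [V,V];  α ← λ/2
for t = 1, ..., k do
    (a,b) ← the cut player's bisection for round t
    while Route(a,b,α) returns a partition do
        [S,T] ← that partition;  α ← α/2
    M_t ← the matching returned by the last call
return [S,T]
```

*Proof of Theorem 1.* The algorithm maintains the invariant $q[S,T]\le2\alpha\le\lambda$.

*Running time.* After $h$ halvings, $2\alpha=\lambda/2^h$. The invariant and (1) give $2^h\le\lambda\mu(V)\le nW$. Hence `Route` is called at most $k+\log_2(nW)$ times, and exactly $k$ of these calls extract a matching. Each round multiplies a vector $p$ times by an operator with $O(km)$ nonzero entries. This takes $O(k^3m)=O(m\log^6n)$ operations in total, which dominates the sorting and the extraction of matchings.

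*Approximation ratio.* If $q^\star>\lambda/2$, the invariant already gives a $2$-approximation. Otherwise, let $[A,B]$ be optimal, and put $\nu=\min\{\mu(A),\mu(B)\}$ and $\bar A=V\setminus A\subseteq B$. Then $\lambda\mu(A\cap B)\le c[A,B]\le\lambda\nu/2$, so $\mu(\bar A)=\mu(B)-\mu(A\cap B)\ge\nu/2$. The projection $y$ of $\mathbf 1_A$ onto $\mathcal H$ therefore satisfies
$$
\|y\|^2=\frac{\mu(A)\,\mu(\bar A)}{\mu(V)}\ge\frac12\min\{\mu(A),\mu(\bar A)\}\ge\frac\nu4 .
$$
Let $\alpha$ be the final threshold. Every $M_t$ was returned at a threshold of at least $\alpha$, so Theorem 2 gives
$$
\langle y,L_ty\rangle=M_t(A,\bar A)+M_t(\bar A,A)\le M_t(A,B)+M_t(B,A)\le\frac{2c[A,B]}{\alpha}=\frac{2q^\star\nu}{\alpha}.
$$
When (3) holds, it follows that $\nu/(64\ell)\le2q^\star\nu/\alpha$. Thus $q[S,T]\le2\alpha\le256\,\ell\,q^\star=1024\ln(4n)\,q^\star$. ∎

## A. The Flow Test: Proof of Theorem 2

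**The flow network.** Take a source $s$, a sink $t$, and two *inner* nodes $v^-,v^+$ for each $v\in V$. The arcs are as follows.

| Arc | Capacity |
|---|---|
| $s\to v^-$ | $\alpha a_v$ |
| $v^-\to v^+$ | $\lambda\mu_v$ |
| $u^+\to v^-$ and $v^+\to u^-$, for $\{u,v\}\in E$ | $w_{uv}$ |
| $v^+\to t$ | $\alpha b_v$ |

Compute a maximum flow. Its value is at most $\alpha a(V)=\alpha b(V)$.

**Returning a partition.** If the value is smaller, the max-flow min-cut theorem gives a node set $X$, containing $s$ but not $t$, whose outgoing capacity is less than $\alpha a(V)$. Define
$$
S=\{v:v^-\in X\},\qquad T=V\setminus\{v:v^-,v^+\in X\}.
$$
Then $S\cup T=V$, and the following arcs all leave $X$:

- $v^-\to v^+$ for $v\in S\cap T$;
- $u^+\to v^-$ for each edge with $u\in S\setminus T$ and $v\in T\setminus S$;
- $s\to v^-$ for $v\notin S$, and $v^+\to t$ for $v\notin T$.

Adding their capacities gives
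$$
c[S,T]+\alpha\,a(V\setminus S)+\alpha\,b(V\setminus T)<\alpha\,a(V)=\alpha\,b(V).
$$
Hence $c[S,T]<\alpha\min\{a(S),b(T)\}\le\alpha\min\{\mu(S),\mu(T)\}$, which is outcome 1. Finding $[S,T]$ from the flow takes linear time.

**Returning a matching.** Otherwise the flow saturates every source and sink arc. Give each source arc its own tail $s_v$ and each sink arc its own head $t_v$. Discard arcs with zero flow.

We now isolate the inner nodes one at a time, allowing parallel arcs. While the current node $z$ is not isolated, conservation provides arcs $u\to z$ and $z\to u'$. Subtract the smaller of their two flows from both, and place it on a new arc $u\to u'$. Discard loops and arcs with zero flow. This step has three properties.

- It preserves conservation at inner nodes and the total flow at each $s_v$ and $t_v$.
- It lowers the degree of $z$ and does not increase the number of arcs.
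- It does not increase the total flow on arcs leaving any node set $X$. Indeed, if $u\to u'$ leaves $X$, then so does $u\to z$ or $z\to u'$.

Isolated nodes stay isolated, so at the end only $O(m)$ arcs of the form $s_i\to t_j$ remain. Let $\alpha M_{ij}$ be the flow from $s_i$ to $t_j$. Then $M$ is a matching for $(a,b)$.

Given an overlapping partition $[A,B]$, take
$$
X=\{s_v,v^-:v\in A\}\cup\{v^+,t_v:v\notin B\}.
$$
Originally, the only arcs leaving $X$ were $v^-\to v^+$ with $v\in A\cap B$, and $u^+\to v^-$ with $u\in A\setminus B$ and $v\in B\setminus A$. They carried at most $c[A,B]$. At the end, the arcs leaving $X$ carry exactly $\alpha M(A,B)$. This proves outcome 2.

For the running time, always choose as the next node a remaining inner node of least degree. When $r$ inner nodes remain, that degree is $O(m/r)$. There are thus $O(\sum_{r\le2n}m/r)=O(m\log n)$ steps, each costing $O(\log n)$ with a binary heap of degrees. ∎

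## B. Cut Player Analysis: Proof of Theorem 3

### B.1. The matching is correlated with the gradient

We use two standard facts about a linear combination $Z=\sum_v\gamma_v\sigma_v$ of independent uniform signs:
$$
\Pr\big[Z^2>\ell\,\mathbb EZ^2\big]\le2e^{-\ell/2},
\qquad
\mathbb EZ^4\le3(\mathbb EZ^2)^2. \tag{4}
$$
The first is the inequality of Hoeffding (1963). The second follows by expanding $Z^4$.

**Lemma 4.** *Condition on the rounds before $t$, and write $P=P_{t-1}$ and $L=L_t$. Then*
$$
\mathbb E\operatorname{tr}(P^{k-1}L)\ \ge\ \frac{\operatorname{tr}P^{k-1}}{2\ell}.
$$

*Proof.* For $y\in\mathcal H$ we have $\langle g,y\rangle=\sum_v\sigma_v\sqrt{\mu_v}\,y_v$, so $\mathbb E\langle g,y\rangle^2=\|y\|^2$. Expanding in an eigenbasis gives $\mathbb E\langle g,Qg\rangle=\operatorname{tr}Q$ for every fixed self-adjoint $Q$. Put $d_{ij}=\mathbb E(x_i-x_j)^2$. Taking $Q=P^{2p}$, and then $Q=P^pLP^p$ for a fixed matching $M$, yields
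$$
\mathbb E\|x\|^2=\operatorname{tr}P^{k-1},
\qquad
\sum_{i,j}M_{ij}d_{ij}=\operatorname{tr}(P^{k-1}L). \tag{5}
$$
The second identity holds for every matching, so it also holds for one chosen after seeing $x$.

By the definition of the median bisection, there is a number $\theta$ such that $x_i\le\theta\le x_j$ whenever $M_{ij}>0$. Since $x\perp\mathbf 1$,
$$
\sum_{i,j}M_{ij}(x_i-x_j)^2\ge\sum_{i,j}M_{ij}\big[(x_i-\theta)^2+(x_j-\theta)^2\big]=\|x-\theta\mathbf 1\|^2\ge\|x\|^2. \tag{6}
$$

Let $F$ be the event that $(x_i-x_j)^2>\ell\,d_{ij}$ for some pair $i,j$. The vector $x$ is linear in the signs, so (4) gives $\Pr[F]\le n^2e^{-\ell/2}=1/16$. By Cauchy–Schwarz and (4),
$$
\mathbb E[x_i^2\mathbf 1_F]\le\sqrt{3/16}\;\mathbb Ex_i^2\le\tfrac12\,\mathbb Ex_i^2
\qquad\text{for every }i.
$$
By (5), the quantity $\ell\operatorname{tr}(P^{k-1}L)$ is always non-negative. Outside $F$ it is at least $\|x\|^2$, by (6). Therefore
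$$
\ell\;\mathbb E\operatorname{tr}(P^{k-1}L)\ge\mathbb E\big[\|x\|^2(1-\mathbf 1_F)\big]\ge\tfrac12\,\mathbb E\|x\|^2=\tfrac12\operatorname{tr}P^{k-1}. \qquad\blacksquare
$$

### B.2. A step achieves half of its first-order decrease

**Lemma 5.** *For every $t\le k$,*
$$
\operatorname{tr}P_t^k\le\operatorname{tr}P_{t-1}^k-\tfrac18\operatorname{tr}(P_{t-1}^{k-1}L_t).
$$

*Proof.* Put $D=L_t/(4k)$. Then $0\preceq D\preceq I/(2k)$, and so $D^2\preceq D/(2k)$. For $\tau\in[0,1]$, let $Q=P_{t-1}-\tau D$ and $f(\tau)=\operatorname{tr}Q^k$.

At a given $\tau$, write $D$ in an orthonormal eigenbasis of $Q$. The eigenvalues $\beta_i$ of $Q$ are at least $1/2$ by (2). The product rule gives
$$
f'(\tau)=-k\operatorname{tr}(Q^{k-1}D)=-k\sum_i\beta_i^{k-1}D_{ii},
$$
$$
f''(\tau)=k\sum_{r+s=k-2}\operatorname{tr}(Q^rDQ^sD)=k\sum_{r+s=k-2}\ \sum_{i,j}\beta_i^r\beta_j^sD_{ij}^2\ \ge0,
$$
where $r,s$ range over non-negative integers.

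Expanding $(\beta_i^r-\beta_j^r)(\beta_i^s-\beta_j^s)\ge0$ shows that $\beta_i^r\beta_j^s+\beta_j^r\beta_i^s\le\beta_i^{k-2}+\beta_j^{k-2}$. Since $D$ is symmetric,
$$
f''(\tau)\le k(k-1)\sum_i\beta_i^{k-2}(D^2)_{ii}\le(k-1)\sum_i\beta_i^{k-1}D_{ii}\le-f'(\tau)\le-f'(0).
$$
The second inequality uses $(D^2)_{ii}\le D_{ii}/(2k)$ and $1\le2\beta_i$. The last uses $f''\ge0$.

Taylor's theorem now gives $f(1)\le f(0)+\frac12f'(0)$. This is the claim, because $f'(0)=-\frac14\operatorname{tr}(P_{t-1}^{k-1}L_t)$. ∎

### B.3. Proof of Theorem 3

Let $\Phi_t=\operatorname{tr}P_t^k$, so that $\Phi_0=n-1$. By (2), $\operatorname{tr}P_{t-1}^{k-1}\ge\Phi_{t-1}$. Lemmas 4 and 5 therefore give
$$
\mathbb E\Phi_t\le\Big(1-\frac1{16\ell}\Big)\mathbb E\Phi_{t-1},
\qquad\text{and hence}\qquad
\mathbb E\Phi_k\le n\,e^{-k/(16\ell)}.
$$
By Markov's inequality and $k\ge16\ell^2$,
$$
\Pr\big[\Phi_k>e^{-k/(32\ell)}\big]\le n\,e^{-k/(32\ell)}\le n\,e^{-\ell/2}\le\frac1{16}.
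$$
Outside this event, every eigenvalue of $P_k$ is at most $\Phi_k^{1/k}\le e^{-1/(32\ell)}\le1-\frac1{64\ell}$. Thus, on $\mathcal H$,
$$
\frac1k\sum_{t=1}^kL_t=4(I-P_k)\succeq\frac1{16\ell}\,I. \qquad\blacksquare
$$

## C. Implementation Details

**Capacities.** Since $\alpha\le\lambda/2$, every capacity in Appendix A is at most $W$. Only the terminal capacities can be fractional. Subdividing each terminal arc turns its capacity into a vertex capacity, with capacity $W$ on the two new arcs. Each call therefore costs $T_f(O(m),O(n),O(W))$.

A solver may require vertex capacities to be integral too. The entries of a median bisection are half-integers, so after $h$ halvings it suffices to multiply all capacities by $2^{h+2}\le4nW$. They become integers at most $4nW^2$. The original proof makes the same kind of rescaling, to $mW^2$ (Ameranis et al., 2022, Appendix B.4).

**Precision.** The algorithm can be run in exact integer arithmetic. First round each $\mu_v$ up to a power of four. This changes $W$ and every ratio by a factor of at most four, and it makes $1/\sqrt{\mu_v}$ dyadic. The projection onto $\mathcal H$ can be skipped, because $P_t$ fixes constant vectors and a constant shift does not change the median bisection.

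With integral flows in the rescaled network, the entries of each $M_t$ are multiples of $1/(2\lambda)$. Hence $8k\lambda(\max_v\mu_v)P_t$ is an integer matrix. After clearing denominators, all numbers have $O(k\log(nW))$ bits, so the time bound of Theorem 1 is preserved.
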